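# Superlinear convergence of the nested Krylov method GCRO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method GCRO($m$) of de Sturler (1996) keeps one pair of vectors for every $m$ matrix–vector products, yet it is observed to follow full GMRES, even in the superlinear phase. We prove a worst-case form of this observation, in exact arithmetic. Suppose that the Hermitian part of the matrix has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and that the numerical range lies in the sector $|\arg z|\le\varphi<\pi/2$. Put $\nu=\pi/(2\pi-2\varphi)$. For every $0<t\le\lambda_n$, GCRO($m$) reduces the residual by a factor $\varepsilon\le1/e$ within

$$C\,\bigl(m+(\lambda_n/t)^\nu\bigr)\Bigl(\ln\frac1\varepsilon+\sum_{\lambda_i<t}\ln\frac t{\lambda_i}\Bigr)$$

products, where $C$ depends only on $\varphi$. So each small eigenvalue is paid for once, and only logarithmically, although no eigenvectors are computed. For every distribution of the small eigenvalues, the best of these bounds matches the worst case of full GMRES up to a constant. This requires that $m\le(\lambda_n/t)^\nu$ at the optimal $t$ and that the bound exceed a fixed multiple of $\ln(1/\varepsilon)$. We also treat large outlying eigenvalues, truncation, and sequences of right-hand sides. Definiteness cannot be dropped: GCRO(2) can fail to converge on a symmetric system with condition number at most 4.

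*Keywords:* Nonsymmetric linear systems; Iterative solvers; GCRO; GMRES; Superlinear convergence; Deflation; Numerical range

*AMS classification:* 65F10

## 1. Introduction

Full GMRES often speeds up as it proceeds, because it gradually removes the effect of extreme eigenvalues [15]. The price is one stored vector per step, and a restart discards what has been learned. The method GCRO($m$) of de Sturler [6], shown in Fig. 1, is a compromise. Each *cycle* makes $m$ inner GMRES steps and retains only the resulting correction. All later inner iterations are kept orthogonal to the retained corrections of the residual.

> Select $x_0$, $m$; $r_0=b-Ax_0$; $C_0$, $U_0$ empty;
> **for** $k=0,1,\dots$ **do**
> &emsp; $z_k=$ result of $m$ GMRES steps for $(I-C_kC_k^*)Az=r_k$, starting from $z=0$;
> &emsp; $c_k=(I-C_kC_k^*)Az_k$; &ensp; $u_k=z_k-U_kC_k^*Az_k$;
> &emsp; $x_{k+1}=x_k+u_k$; &ensp; $r_{k+1}=r_k-c_k$;
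> &emsp; $C_{k+1}=(C_k\ \ c_k/\|c_k\|)$; &ensp; $U_{k+1}=(U_k\ \ u_k/\|c_k\|)$;

Fig. 1. The GCRO($m$) algorithm. A cycle costs $m$ products with $A$.

On the basis of experiments, de Sturler calls GCRO($m$) a "semi-full GMRES" and reports that it preserves superlinear convergence. The usual polynomial arguments do not explain this. The method does not minimize over the whole Krylov subspace, and its inner operator changes in every cycle.

For the unrestarted methods much is known. Bounds for CG with outlying eigenvalues are given in [1], and bounds for general eigenvalue distributions in [3]. Compact perturbations of the identity are treated in [12, 16]. GMRES bounds from the numerical range are given in [2]. For normal matrices with spectrum in a sector, the complexity in terms of the condition number is determined in [4], and the exponent found there is our $\nu$.

The results for nested and deflated methods are of another kind. The bounds in [13, 14] take a good deflation space as given. The sharp bound for flexible GMRES in [10] guarantees convergence when every inner iteration at least halves its residual, which short inner iterations need not do. Variable preconditioning can even reduce CG to steepest descent [11]. We know of no published bound showing that the vectors retained by GCRO($m$) deflate the operator at the speed of full GMRES.

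In this article we prove such a bound for matrices with a positive definite Hermitian part. The comparison with GMRES is between worst cases over a class defined by the sector, the norm and the small eigenvalues. We do not claim that the two methods converge alike on each individual system.

The reason for the result is the inner orthogonalization. Since $z_l$ is orthogonal to $\operatorname{range}(C_l)$, and $Az_k\in\operatorname{range}(C_{k+1})$, we have

$$z_l^*Az_k=0\qquad(l>k).\tag{1}$$

Because of (1), a stretch of cycles with little progress yields a vector of very low energy. Different stretches yield independent vectors, and a determinant inequality limits how many there can be. The use of orthogonal sums to obtain acceleration goes back to Nemirovsky and Yudin [17]. Products of eigenvalues are used for superlinear bounds in [12, 16].

In the next section we state and prove the bound. In Section 3 we extend it to truncation and to several right-hand sides. In Section 4 we show that it is sharp and that definiteness is needed.

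## 2. Deflation by the outer vectors

Readers who only want the result may go from Theorem 2.2 to Section 3. All norms are Euclidean, and arithmetic is exact.

**Definition 2.1.** Let $A\in\mathbb C^{n\times n}$, and let $H=(A+A^*)/2$ have eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. We call $E(v)=v^*Hv$ the *energy* of $v$. Let $0\le\varphi<\pi/2$ be such that $|\arg v^*Av|\le\varphi$ for all $v\ne0$, and put

$$\beta=\frac{2\varphi}{\pi},\qquad \nu=\frac1{2-\beta}\in[\tfrac12,1).$$

For $0<t\le\Lambda$ we define

$$d(t)=\sum_{\lambda_i<t}\ln\frac t{\lambda_i},\qquad D(\Lambda)=\sum_{\lambda_i>\Lambda}\ln\frac{\lambda_i}\Lambda .\tag{2}$$

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\varphi$. For a tolerance $\varepsilon\le1/e$ we put $h=\ln(1/\varepsilon)$. Finally, $\mathcal C_k=\operatorname{range}(C_k)$ is the *outer space*, and $\Gamma_k=\|c_k\|^2$ is the *gain* of cycle $k$.

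Such an angle $\varphi$ exists whenever $H$ is positive definite. We can write $A=H^{1/2}(I+iS)H^{1/2}$ with $S$ Hermitian and $\|I+iS\|\le\sec\varphi$. Hence

$$|w^*Av|\le\sec\varphi\,\sqrt{E(v)E(w)}.\tag{3}$$

The following theorem is our main result. The parameters $t$, $\Lambda$ and $K$ occur only in the bound and are not known to the method.

**Theorem 2.2.** *There is an integer $Q$, depending only on $\varphi$, such that the following holds for all $A$ as in Definition 2.1, all $r_0$, all $m\ge1$ and all $0<t\le\Lambda$.*

(1) *If $m\ge10D(\Lambda)$, then for every integer $K\ge(\Lambda/t)^\nu/m$,*

$$\|r_k\|\le2^{-\lfloor k/(QK)\rfloor}\,e^{d(t)}\,\|r_0\|.\tag{4}$$

(2) *For any $m$ and every integer $K\ge(\Lambda/t)^\nu$,*

$$\|r_k\|\le2^{-\lfloor k/(QK)\rfloor}\,e^{d(t)+D(\Lambda)/(2K)}\,\|r_0\|.\tag{5}$$

Case (1) always applies with $\Lambda=\lambda_n$, because then $D(\Lambda)=0$. In case (1) the number $N$ of products needed to reach $\|r_k\|\le\varepsilon\|r_0\|$ satisfies

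$$N\lesssim\bigl(m+(\Lambda/t)^\nu\bigr)\bigl(h+d(t)\bigr).\tag{6}$$

Case (2) covers large outliers that are too many for one inner iteration. It gives at most a constant times $(\Lambda/t)^\nu(h+d(t))+D(\Lambda)$ cycles.

In the proof $t$ and $\Lambda$ are fixed, and we write $D=D(\Lambda)$. We may assume that all residuals considered are nonzero.

### 2.1. Two inequalities for triangular systems of vectors

The first theorem shows that vectors related as in (1) can be averaged with a strong loss of energy. The norm estimate in its proof is in the spirit of the theory of Volterra operators [9].

**Theorem 2.3.** *Let $y_1,\dots,y_p$ satisfy $y_l^*Ay_i=0$ for $l>i$, and let $E(y_i)\le\mu_i/a_i$ with $\mu_i,a_i>0$. Then some convex combination $v$ of the $y_i$ satisfies*

$$E(v)\lesssim\Bigl(\sum_i\mu_i\Bigr)\Bigl(\sum_ia_i^\nu\Bigr)^{-1/\nu}.$$

**Proof.** Let $\varphi>0$, and let $T$ be a triangular matrix with numerical range in the sector $|\arg z|\le\varphi$. We first show that

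$$\|T\|\le10\,s^\beta,\qquad s=\sum_i|T_{ii}|^{1/\beta}.\tag{7}$$

By adding a small positive multiple of $I$, we may assume that the numerical range lies in the open sector. The map $w=z^{1/\beta}$ takes this sector onto the right half-plane. With $\tau_i=T_{ii}^{1/\beta}$, put

$$\psi(z)=\prod_i\frac{w-\tau_i}{w+\bar\tau_i}.$$

Then $\psi(T)=0$ by the Cayley–Hamilton theorem. Each factor has modulus at most 1. So $|1-\psi|\le2$, and for $|w|\ge2s$ we have

$$|1-\psi|\le\sum_i\frac{2|\tau_i|}{|w+\bar\tau_i|}\le\frac{4s}{|w|}.$$

Therefore $f(z)=z(1-\psi(z))$ satisfies $|f|\le2(2s)^\beta\le4s^\beta$ in the sector. By the Crouzeix–Palencia theorem [5], $\|f(T)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $T$. Since $f(T)=T$, this proves (7).

Now put $\rho_i=(a_i/\mu_i)^{1/(1-\beta)}$ and $R=\sum\rho_i$. The matrix $T_{li}=\sqrt{\rho_l\rho_i}\,y_l^*Ay_i$ is triangular, has its numerical range in the sector, and satisfies $|T_{ii}|\le\sec\varphi\,\rho_i^\beta$. So $\|T\|\lesssim R^\beta$. This also holds for $\varphi=0$, where $T$ is diagonal. For $v=\sum\rho_iy_i/R$ we obtain

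$$E(v)\le\|T\|/R\lesssim R^{\beta-1}.$$

Because $(1-\beta)\nu=1-\nu$, Hölder's inequality gives

$$\sum a_i^\nu=\sum\mu_i^\nu\rho_i^{1-\nu}\le\Bigl(\sum\mu_i\Bigr)^\nu R^{(1-\beta)\nu}.$$

The last two inequalities prove the theorem. □

The next theorem is the only place where the eigenvalues enter.

**Theorem 2.4.** *Let $f_1,\dots,f_p$ be orthonormal and $v_1,\dots,v_p$ nonzero.*

(1) *If $f_l^*v_i=0$ for $l<i$, then* $\displaystyle\prod_i\frac{t\,|f_i^*v_i|^2}{E(v_i)}\le e^{d(t)}$.

(2) *If $f_l^*Av_i=0$ for $l>i$, then* $\displaystyle\prod_i\frac{\cos^2\varphi\,|f_i^*Av_i|^2}{\Lambda E(v_i)}\le e^{D}$.

**Proof.** Let $F$ and $V$ have these vectors as columns. By Hadamard's inequality, $\det(V^*HV)\le\prod E(v_i)$.

(1) By interlacing,

$$\det(V^*HV)\ge\lambda_1\cdots\lambda_p\det(V^*V)\ge\lambda_1\cdots\lambda_p\,|\det F^*V|^2 .$$

The matrix $F^*V$ is triangular, and $\prod_{i\le p}t/\lambda_i\le e^{d(t)}$.

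(2) The factorization of $A$ that precedes (3) gives

$$|\det F^*AV|^2\le\sec^{2p}\varphi\,\det(F^*HF)\det(V^*HV).$$

The matrix $F^*AV$ is triangular, and $\det(F^*HF)\le\Lambda^pe^D$ by interlacing. □

### 2.2. The inner iteration

Consider cycle $k$. The inner iteration takes place in $\mathcal C_k^\perp$, where its operator is the compression $B$ of $A$. For $v,w\perp\mathcal C_k$ we have $w^*Bv=w^*Av$. In particular $B$ is nonsingular, so there is no true breakdown in the sense of [6].

Let $W_i=\operatorname{span}\{Br_k,\dots,B^ir_k\}$. The $i$th inner residual $s_i$ is the orthogonal projection of $r_k$ onto $W_i^\perp$. Thus $s_0=r_k$ and $s_m=r_{k+1}$. For $0\le i<m$ put

$$g_i=s_i-s_{i+1},\qquad\gamma_i=\|g_i\|^2.$$

Then $g_i\in W_{i+1}\cap W_i^\perp$, $c_k=\sum g_i$ and $\Gamma_k=\sum\gamma_i$. Since $Bs_i\in W_{i+1}$,

$$s_l^*As_i=g_l^*As_i=0\quad(l>i),\qquad g_i^*As_i=s_i^*As_i\ne0.\tag{8}$$

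So the $g_i$ form an orthogonal basis of $W_m$. We let $P$ be the orthogonal projector onto $W_m$, and we put $\sigma=\Lambda m^{-1/\nu}$.

**Theorem 2.5.** *There are a number $a_k>0$ and a multiple $y_k$ of $z_k$ with the following properties.*

(1) $E(z_k)\le a_k\Gamma_k$, $\ E(y_k)\le\Gamma_k/a_k$, *and* $\|y_k-r_{k+1}\|\le\sec\varphi\sqrt{\Gamma_k}$.

(2) $\|Pv\|^2\le\sec^2\varphi\;a_kE(v)$ *for every* $v\perp\mathcal C_k$.

(3) *If $m\ge10D$ and $J\subset\{0,\dots,m-1\}$ has at least $m/5$ elements, then some convex combination $v$ of the $s_i$, $i\in J$, satisfies $E(v)\lesssim\sigma\sum_{i\in J}\gamma_i$.*

**Proof.** Let $M$ be the compression of $B^{-1}$ to $W_m$. Put $\alpha=\operatorname{trace}M$, $a_k=\operatorname{Re}\alpha$ and $y_k=z_k/\alpha$. The numerical range of $M$ lies in the same sector as that of $A$. The Hermitian part of $M$ is positive definite with trace $a_k$. Hence $\|M\|\le a_k\sec\varphi$, and

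$$E(B^{-1}g)=\operatorname{Re}g^*Mg\le a_k\|g\|^2\qquad(g\in W_m).\tag{9}$$

(1) The first two bounds follow from (9) with $g=c_k$, because $z_k=B^{-1}c_k$ and $|\alpha|\ge a_k$.

For the third, note that $B^{-1}g_i\in\operatorname{span}\{s_i\}+W_i$. Write $B^{-1}g_i=\delta_is_i+w_i$ with $w_i\in W_i$. Then $g_i^*B^{-1}g_i=\delta_i\gamma_i$, so $\sum\delta_i=\alpha$. Since $s_i-r_{k+1}\in W_m$, summation over $i$ gives $z_k-\alpha r_{k+1}\in W_m$. As $r_{k+1}\perp W_m$, we find

$$z_k-\alpha r_{k+1}=Pz_k=Mc_k,$$

and the third bound follows.

(2) For $g\in W_m$ we have $v^*g=v^*A(B^{-1}g)$. Apply (3) and (9) with $g=Pv$.

(3) Call $i$ irregular if $E(s_i)>e\sec^2\varphi\,\Lambda\gamma_i$. By (8) we can apply Theorem 2.4(2) to the vectors $s_i$ and $g_i/\sqrt{\gamma_i}$ with irregular $i$. Every factor exceeds $e$, so there are at most $D\le m/10$ irregular indices. At least $m/10$ indices in $J$ are therefore regular. Apply Theorem 2.3 to the corresponding $s_i$, with $\mu_i=\gamma_i$ and $a_i=\cos^2\varphi/(e\Lambda)$. □

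We put $\theta_k=\sigma a_k$. We would like $\theta_k$ to be bounded from below, but this can fail in a single cycle. The following theorem shows that a small $\theta_k$ forces a drop of the gain, unless $\theta_{k+1}$ is large.

**Theorem 2.6.** *Let $m\ge\max(3,10D)$. Then*

$$\Gamma_{k+1}\lesssim\theta_k(1+\theta_k)^2(1+\theta_{k+1})\,\Gamma_k.$$

**Proof.** Split the inner steps of cycle $k$ into three consecutive sets $J_1,J_2,J_3$, each with at least $\lfloor m/3\rfloor\ge m/5$ elements. Put $G_j=\sum_{i\in J_j}\gamma_i$. Let $v_j$ be the vector given by Theorem 2.5(3) for $J_j$, so that $E(v_j)\lesssim\sigma G_j$. We use throughout that

$$s_i=r_{k+1}+\sum_{l\ge i}g_l.$$

Every $g_l$ with $l\in J_3$ occurs in $Pv_2$ with coefficient 1. By Theorem 2.5(2),

$$G_3\le\|Pv_2\|^2\lesssim\theta_kG_2.\tag{10}$$

The numbers $\omega_j=c_k^*v_j$ are real, with $\omega_1\ge G_2+G_3$ and $0\le\omega_3\le G_3$. Put

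$$\eta=\frac{\omega_3}{\omega_1-\omega_3}\le\frac{G_3}{G_2}\lesssim\theta_k,\qquad v=(1+\eta)v_3-\eta v_1 .$$

Then $v\perp c_k$, and so $v\perp\mathcal C_{k+1}$. We have $\|v_3-r_{k+1}\|^2\le G_3$ and $\|v_1-r_{k+1}\|^2\le\Gamma_k$. Together with (10) this gives

$$\|v-r_{k+1}\|^2+E(v)/\sigma\lesssim(1+\eta)^2G_3+\eta^2\Gamma_k\lesssim\theta_k(1+\theta_k)^2\Gamma_k.$$

Now let $P'$ be the projector of cycle $k+1$. By Theorem 2.5(2) for that cycle,

$$\sqrt{\Gamma_{k+1}}=\|P'r_{k+1}\|\le\|r_{k+1}-v\|+\sec\varphi\sqrt{\theta_{k+1}E(v)/\sigma}.$$

The last two inequalities prove the theorem. □

### 2.3. The outer iteration

Put $\xi_k=\max\{1,\cos^2\varphi/(\Lambda a_k)\}$. We have $c_l^*Az_k=0$ for $l>k$, and $c_k^*Az_k=\Gamma_k$. Apply Theorem 2.4(2) to the vectors $z_k$ and $c_k/\|c_k\|$ with $\xi_k>1$, and use $E(z_k)\le a_k\Gamma_k$. For any set of cycles this gives

$$\prod_k\xi_k\le e^D.\tag{11}$$

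We call $K$ consecutive cycles a *window*. The next theorem shows that near the last residual of a window there is a vector whose energy is small compared with the gain of the window.

**Theorem 2.7.** *Consider a window with initial outer space $\mathcal C$, final residual $r'$ and gain $G=\sum\Gamma_k$. Put $\Pi=(\prod\xi_k)^{1/K}$, where the product is over the window. There is a $v\perp\mathcal C$ with*

$$\|v-r'\|^2\lesssim G,\qquad E(v)\lesssim\Lambda K^{-1/\nu}\,\Pi\,G.\tag{12}$$

*If $m\ge10D$, there is a $v\perp\mathcal C$ with*

$$\|v-r'\|^2\lesssim G,\qquad E(v)\lesssim\Lambda(Km)^{-1/\nu}G.\tag{13}$$

**Proof.** The $y_k$ of the window are orthogonal to $\mathcal C$. By Theorem 2.5(1) they satisfy $\|y_k-r'\|\le(1+\sec\varphi)\sqrt G$. Both properties pass to convex combinations. By (1) and Theorem 2.3, there is a convex combination $v$ with

$$E(v)\lesssim G\Bigl(\sum a_k^\nu\Bigr)^{-1/\nu}.\tag{14}$$

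We have $a_k\ge\cos^2\varphi/(\Lambda\xi_k)$, so (12) follows from the inequality between the arithmetic and geometric means. If $10D\le m\le2$, then $\Pi\le e^{1/5}$ by (11), and (12) implies (13).

Now let $m\ge\max(3,10D)$, and put $\Theta=\sum\theta_k^\nu$. Let $\eta\in(0,\frac12]$ be a constant that we choose below. If $\Theta\ge\eta K$, then (14) gives $E(v)\lesssim\sigma K^{-1/\nu}G$, which is (13).

Suppose that $\Theta<\eta K$. Let $\Gamma'$ and $\Gamma''$ be the gains of the first and the last cycle. For $K\ge2$ we multiply the $K-1$ inequalities of Theorem 2.6, whose constant we call $C$. We use

$$1+\theta\le\exp(\theta^\nu/\nu)\le\exp(2\theta^\nu),$$

and we bound the product of the $\theta_k$ by the inequality between the means. This gives

$$\frac{\Gamma''}{\Gamma'}\le C^{K-1}\Bigl(\frac{\Theta}{K-1}\Bigr)^{(K-1)/\nu}e^{6\Theta}\le\bigl(2\eta Ce^{12\eta}\bigr)^{K-1}.$$

Choose $\eta$, depending only on $\varphi$, such that $2\eta Ce^{12\eta}\le\frac12$. Then $\Gamma''\le2^{1-K}G$, and this is also true for $K=1$.

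In this case we take for $v$ the vector of Theorem 2.5(3) for the last cycle, with $J=\{0,\dots,m-1\}$. It satisfies $v\perp\mathcal C$, $\|v-r'\|^2\le\Gamma''$ and

$$E(v)\lesssim\sigma2^{1-K}G\lesssim\sigma K^{-1/\nu}G.\qquad\square$$

We can now prove the main result.

**Proof of Theorem 2.2.** Let $C_1$ be a common constant for (12) and (13), and put $Q=\lceil16C_1\rceil$. Let $p=\lfloor k/(QK)\rfloor$. The residual norms do not increase, so we may assume $k=pQK$ and $p\ge1$.

Divide the cycles into $p$ blocks of $Q$ windows each. Let $f_j$ be the sum of the corrections $c_l$ in block $j$, and let $f_{p+1}=r_k$. These vectors are mutually orthogonal. Put $G_j=\|f_j\|^2$.

In block $j$ choose the window with the smallest gain. This gain is at most $G_j/Q$. Let $r_j'$ be the final residual of that window. Theorem 2.7 gives a vector $v_j$, orthogonal to $f_1,\dots,f_{j-1}$, with

$$\|v_j-r_j'\|^2\le G_j/16,\qquad E(v_j)\le t\,\Pi_jG_j/16.\tag{15}$$

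In case (1) we use (13) and put $\Pi_j=1$. In case (2) we use (12), and then $\prod_j\Pi_j\le e^{D/K}$ by (11).

The residual $r_j'$ is the sum of the corrections of the remaining windows of block $j$ and of $f_{j+1},\dots,f_{p+1}$. Hence $f_{j+1}^*r_j'=G_{j+1}$.

Call $j\le p$ *slow* if $4G_{j+1}\ge G_j$. For a slow $j$, (15) gives $\|v_j-r_j'\|\le\frac12\sqrt{G_{j+1}}$. With $\hat f_{j+1}=f_{j+1}/\|f_{j+1}\|$ we then have $|\hat f_{j+1}^*v_j|\ge\frac12\sqrt{G_{j+1}}$, and so

$$\frac{4G_{j+1}}{G_j}\le\Pi_j\,\frac{t\,|\hat f_{j+1}^*v_j|^2}{E(v_j)}.\tag{16}$$

If $i<j$ have the same parity, then $i+1<j$, and hence $\hat f_{i+1}^*v_j=0$. We may therefore apply Theorem 2.4(1) once to the even slow indices and once to the odd ones. For all other indices $4G_{j+1}/G_j<1$. Multiplication gives

$$4^p\,\frac{\|r_k\|^2}{G_1}=\prod_{j=1}^p\frac{4G_{j+1}}{G_j}\le e^{2d(t)}\prod_{j=1}^p\Pi_j.$$

Since $G_1\le\|r_0\|^2$, this proves (4) and (5). □

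## 3. Truncation and restart

### 3.1. Truncation

Truncation of the outer space is proposed in [6] and developed in [7]. Our proof shows that a very simple rule is safe. It needs neither eigenvectors nor singular vectors.

**Theorem 3.1.** *Let $m\ge10D(\Lambda)$ and $K\ge(\Lambda/t)^\nu/m$. After each window of $K$ cycles, replace the $K$ pairs $(u_k,c_k)$ of that window by the single pair $(\sum u_k,\sum c_k)$, normalized as in Fig. 1. Then (4) still holds.*

**Proof.** The residual remains orthogonal to the outer space. The proof of (13) involves only the cycles of one window, and it is valid for any initial outer space that is orthogonal to the residual.

The proof of case (1) of Theorem 2.2 needs one further fact: at the start of each window, the outer space contains the summed correction of every earlier window. The rule preserves this. □

With $m$ and $K$ both of order $(\Lambda/t)^{\nu/2}$, and $m\ge10D(\Lambda)$, we thus attain (6) with $O\bigl((\Lambda/t)^{\nu/2}+h+d(t)\bigr)$ stored vectors. Full GMRES stores one vector for each step counted in (6).

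### 3.2. Restart with a new right-hand side

Suppose that we solve $Ax=b_1,\dots,Ax=b_T$ in turn and keep the outer space, as is done in recycling methods [13]. System $s$ starts from the residual $(I-CC^*)b_s$, where $C$ is the current outer matrix. It stops as soon as the residual norm is at most $\varepsilon\|b_s\|$. The next theorem shows that the term $d(t)$ is then paid only once, however the right-hand sides are chosen.

**Theorem 3.2.** *Let $m\ge10D(\Lambda)$ and $\kappa=\lambda_n/\lambda_1$. The total number of products for the $T$ systems satisfies*

$$N\lesssim\bigl(m+(\Lambda/t)^\nu\bigr)\bigl(T\ln(\kappa/\varepsilon)+d(t)\bigr).$$

**Proof.** Take $K=\lceil(\Lambda/t)^\nu/m\rceil$. Let $p_s$ be the number of blocks of system $s$ that are completed before its last cycle. This system then takes at most $(p_s+1)QK$ cycles.

In each system we use (16) only for slow $j<p_s$. The vectors $f_{j+1}$ that occur are then retained corrections, and they are orthogonal to the vectors $v_j$ and $f_j$ of all later systems. So the two applications of Theorem 2.4(1) can be made for all systems together. With $G^{(s)}_j$ for the block gains of system $s$, we obtain

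$$\prod_{s:\,p_s\ge1}4^{p_s-1}\,G^{(s)}_{p_s}/G^{(s)}_1\le e^{2d(t)}.$$

By (8) and (3), a cycle that starts from $r$ satisfies $E(r)\le\sec^2\varphi\,\lambda_n\gamma_0$. Its gain is therefore at least $\cos^2\varphi\,\|r\|^2/\kappa$. Hence $G^{(s)}_{p_s}/G^{(s)}_1\ge\varepsilon^2\cos^2\varphi/\kappa$. Taking logarithms gives $\sum p_s\lesssim T\ln(\kappa/\varepsilon)+d(t)$. □

## 4. Model problems

We discuss three problems. The first shows that (6) is sharp, the second makes the superlinear rate explicit, and the third shows what can happen without definiteness.

**Problem 1.** Fix $\varphi$, $L>0$ and $\varepsilon\le1/e$. Let $d$ be the function (2) formed from any finite list of positive numbers. Let $\mathcal A$ be the class of matrices, of any order, that satisfy Definition 2.1 with angle $\varphi$, have norm at most $L$, and whose own function $d_A$ satisfies $d_A\le d$ on $(0,L]$. Put

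$$N_*=\min_{0<t\le L}(L/t)^\nu\bigl(h+d(t)\bigr),$$

and let $t_*$ be a minimizer.

**Theorem 4.1.** (1) *If $m\le(L/t_*)^\nu$, then for every $A\in\mathcal A$ and every $r_0$, GCRO($m$) reduces the residual by the factor $\varepsilon$ in $N\lesssim N_*$ products.*

(2) *There is a constant $C_0$, depending only on $\varphi$, with the following property. If $N_*\ge2C_0h$, then for some real $A\in\mathcal A$ and some $r_0$, full GMRES has not achieved this reduction after $\lfloor N_*/C_0\rfloor$ steps.*

**Proof.** Case (1) is (6) with $\Lambda=L$.

For case (2), let $N\ge h$ be an integer and put $\rho=e^{-h/(2N)}$. We work with the polynomials of degree at most $N$ in $\zeta=e^{i\vartheta}$. The inner product is

$$\langle u,v\rangle=\frac1{2\pi}\int_{-\pi}^\pi u\bar v\,\omega\,d\vartheta,\qquad\omega=\frac{1-\rho^2}{|1-\rho\zeta|^2}.$$

Let $A$ be the compression to this space of multiplication by

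$$f(\zeta)=\tfrac L4\,|1-\rho\zeta|^2(1-\rho\bar\zeta)^{-\beta}.$$

We have $|f|=\frac L4|1-\rho\zeta|^{1/\nu}\le L$ and $|\arg f|\le\varphi$. The polynomials

$$1,\qquad(\zeta-\rho)\zeta^j/\sqrt{1-\rho^2}\quad(0\le j<N)\tag{17}$$

form an orthonormal basis. In this basis $A$ is real, because $f(\bar\zeta)=\overline{f(\zeta)}$.

We first bound the GMRES residual. Put $q_j=\rho^j\zeta^j$. Then $\langle q_j,q_l\rangle=\rho^{2\max(j,l)}$. Also $\langle Aq_j,q_l\rangle=0$ for $l>j$, because $f\omega$ is a power series in $\bar\zeta$. For $j<N$ it follows that

$$Aq_j\in\{q_{j+1},\dots,q_N\}^\perp=\operatorname{span}\{q_0-q_1,\dots,q_j-q_{j+1}\}.$$

Take $r_0=q_0$, which has norm 1. By induction, $Ar_0,\dots,A^Nr_0$ are orthogonal to $q_N$. So the GMRES residual after $N$ steps has norm at least

$$\langle r_0,q_N\rangle/\|q_N\|=\rho^N=\sqrt\varepsilon>\varepsilon.$$

Next we bound $d_A$. We have $\operatorname{Re}f\ge|f|\cos\varphi$ and $|1-\rho\zeta|\ge\max(1-\rho,|\vartheta|/\pi)$. Hence all eigenvalues of $H$ are at least

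$$t_0=\tfrac L4(1-\rho)^{1/\nu}\cos\varphi,$$

and the set $X_s=\{\vartheta:\operatorname{Re}f<2s\}$ has measure $\lesssim(s/L)^\nu$. Since $1-\rho\ge h/(4N)$, we also have

$$1\le h\lesssim N(t_0/L)^\nu.\tag{18}$$

A normalized eigenvector of $H$ with eigenvalue below $s$ has at least half of its squared norm on $X_s$. For any orthonormal basis $u_0,\dots,u_N$ we have $\sum|u_j|^2\omega=\omega+N$, as can be read off from (17). So for $s\ge t_0$ the number $n(s)$ of eigenvalues below $s$ satisfies

$$n(s)\le\frac1\pi\int_{X_s}(\omega+N)\,d\vartheta\lesssim1+N(s/L)^\nu\lesssim N(s/L)^\nu.$$

Now $d_A(t)=\int_0^tn(s)\,ds/s$. Together with (18), this gives a constant $C_0\ge1$, depending only on $\varphi$, such that

$$h+d_A(t)\le C_0N(t/L)^\nu\qquad(t\ge t_0).$$

Finally take $N=\lfloor N_*/C_0\rfloor$, which is at least $h$ by assumption. For $t_0\le t\le L$ we get

$$d_A(t)\le N_*(t/L)^\nu-h\le d(t),$$

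and $d_A(t)=0$ for $t<t_0$. So $A\in\mathcal A$. □

**Problem 2.** Suppose that $\Lambda\ge\lambda_n$ and $\lambda_i\ge c\Lambda(i/n)^\alpha$, with $0<c\le1$ and $0<\alpha\nu<1$. This is the usual behaviour of discretized second-order elliptic operators, with $\alpha=1$ in two dimensions and $\alpha=2/3$ in three.

For $t=c\Lambda(u/n)^\alpha$ we have

$$d(t)\le\alpha\sum_{i\le u}\ln(u/i)\le\alpha u.$$

Take $u=h\le n$ and $m\le(n/h)^{\alpha\nu}$. Then (6) gives

$$N=O\bigl(n^{\alpha\nu}\,h^{1-\alpha\nu}\bigr),$$

with a constant that depends on $\varphi$, $c$ and $\alpha$. The bound from the condition number alone is $O(n^{\alpha\nu}h)$. So the cost is sublinear in the number of digits.

For a symmetric problem with $\alpha=1$ we get $N=O(\sqrt{nh})$. This corresponds to a residual of the form $\exp(-c'N^2/n)$, the kind of convergence described for CG in [3].

**Problem 3.** It is known that a deflated operator can be singular for a badly chosen deflation space [8]. The following theorem shows that GCRO can itself choose such a space in its first cycle.

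**Theorem 4.2.** *Let $A$ be real symmetric with spectrum in $[-4,-3]\cup[1,2]$ and with at least two distinct eigenvalues in each interval. There are $r_0$ and $\delta>0$ such that all residuals of GCRO(2), as given in Fig. 1, satisfy $\|r_k\|\ge\delta$.*

**Proof.** Choose real vectors $b_+$ and $b_-$ in the positive and the negative spectral subspace, each with components for at least two distinct eigenvalues. Let $r_0=b_+\cos\tau+b_-\sin\tau$.

The vector $z_0=\alpha_0r_0+\alpha_1Ar_0$ depends continuously on $\tau$. It is nonzero, because $r_0^TA^2r_0>0$. The number $z_0^TAz_0$ is positive at $\tau=0$ and negative at $\tau=\pi/2$. Choose $\tau$ in between such that it vanishes. Then $r_0$ has components for at least four distinct eigenvalues, so $r_1\ne0$.

Suppose that $\alpha_0=0$. Then $r_0^TA^3r_0=0$, and $r_1\perp Ar_0$ gives $r_0^TAr_0=0$. This is impossible, since $A^3-5A$ is negative definite. Hence $z_0^Tr_1=\alpha_0\|r_1\|^2\ne0$.

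By (1) and the symmetry of $A$, we have $z_0^TAz_l=0$ for $l\ge1$. By the choice of $\tau$ this also holds for $l=0$. Every correction is a combination of the vectors $Az_l$. So $z_0^Tr_k$ is a nonzero constant, and the theorem follows. □

On the same systems, restarted GMRES(2) gains at least a factor $15/17$ per cycle, as the polynomial $1-2\lambda^2/17$ shows. By [6, Theorem 2.7], the inner Krylov space cannot break down until the total number of iterations reaches the dimension of the full Krylov space. Theorem 4.2 shows that convergence may be lost long before that, unless a device such as the LSQR switch of [6] is used.

## 5. Conclusions

For matrices with a positive definite Hermitian part, the corrections that GCRO($m$) retains act as a deflation space. The method converges as if the eigenvalues of the Hermitian part below any level $t$ had been removed, after a delay governed by $d(t)$. This holds for all $t$ at once, which gives superlinear convergence. Under the two conditions of Theorem 4.1, the number of products is within a constant factor of the worst case of full GMRES, for every distribution of the small eigenvalues. Only one pair of vectors is retained per $m$ products, and simple summation reduces this further.

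The constants depend on the angle $\varphi$. They are not bounded as $\varphi$ tends to $\pi/2$, and we have not tried to make them small. When large outliers are deflated as well, we obtain the saving of a factor $m$ in cycles only for $m\ge10D(\Lambda)$. Rounding errors are not covered. For indefinite matrices, Theorem 4.2 shows that a general guarantee requires a change in the algorithm.

## References

[1] O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* **48** (1986) 499–523.

[2] B. Beckermann, S.A. Goreinov and E.E. Tyrtyshnikov, Some remarks on the Elman estimate for GMRES, *SIAM J. Matrix Anal. Appl.* **27** (2005) 772–778.

[3] B. Beckermann and A.B.J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* **39** (2001) 300–329.

[4] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer and J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.

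[5] M. Crouzeix and C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, *SIAM J. Matrix Anal. Appl.* **38** (2017) 649–655.

[6] E. de Sturler, Nested Krylov methods based on GCR, *J. Comput. Appl. Math.* **67** (1996) 15–41.

[7] E. de Sturler, Truncation strategies for optimal Krylov subspace methods, *SIAM J. Numer. Anal.* **36** (1999) 864–889.

[8] A. Gaul, M.H. Gutknecht, J. Liesen and R. Nabben, A framework for deflated and augmented Krylov subspace methods, *SIAM J. Matrix Anal. Appl.* **34** (2013) 495–518.

[9] I.C. Gohberg and M.G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space* (AMS, Providence, RI, 1970).

[10] S. Güttel and L. Nyman, Flexible GMRES converges in two phases, arXiv:2604.27971, 2026.

[11] A.V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM J. Matrix Anal. Appl.* **29** (2007) 1267–1280.

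[12] I. Moret, A note on the superlinear convergence of GMRES, *SIAM J. Numer. Anal.* **34** (1997) 513–516.

[13] M.L. Parks, E. de Sturler, G. Mackey, D.D. Johnson and S. Maiti, Recycling Krylov subspaces for sequences of linear systems, *SIAM J. Sci. Comput.* **28** (2006) 1651–1674.

[14] N. Spillane and D.B. Szyld, Improved polynomial bounds and acceleration of GMRES by solving a min-max problem on rectangles, and by deflating, arXiv:2504.05723, 2025.

[15] H.A. van der Vorst and C. Vuik, The superlinear convergence behaviour of GMRES, *J. Comput. Appl. Math.* **48** (1993) 327–341.

[16] R. Winther, Some superlinear convergence results for the conjugate gradient method, *SIAM J. Numer. Anal.* **17** (1980) 14–17.

[17] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).
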